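# LinkSAg: Optimal Inference Robustness for Segment-Wise Secure Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

The HeteroSAg scheme of Elkordy and Avestimehr supports heterogeneous quantization by cutting the model into $G$ segments and pairing the $G$ user groups differently on each segment. Its inference robustness is the fraction of segments of a partial average that the server cannot decode, in the worst case. We ask how large this fraction can be over all pairings. We first show that the robustness of HeteroSAg is $1-1/p$, where $p$ is the least prime factor of $G$. This is below its stated value for every composite $G>4$. As our main contribution, we propose *LinkSAg*, which has the same communication cost and quantization error bound. Its robustness is at least $1-3/G$ for every $G$, and at least $1-2/G$ for every sufficiently large $G$. The latter value is optimal for even $G$. Improving it for odd $G$ is equivalent to finding a perfect 1-factorization of $K_{G+1}$. These results follow from a relaxation of Kotzig's conjecture that we prove: every large complete graph of even order has a 1-factorization in which any three factors have a connected union. Four factors suffice for every even order.

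## 1 Introduction

In federated learning (FL), a server trains a model from updates that users compute on their own data. Secure aggregation (SecAg) [2] masks these updates so that the server learns only their sum. Users who run SecAg together share one quantizer, which is a poor fit when their links have different speeds.

HeteroSAg [1] sorts the users into $G$ groups and runs SecAg separately on $G$ segments of the model. On each segment, a group aggregates either alone or with one other group. The server therefore sees many partial sums. These allow it to filter Byzantine updates, but they also reveal parts of the average model of some proper subsets of users. The *inference robustness* $\delta$ measures how much of every such average stays hidden.

Two questions arise:

- (Optimality) Only one pairing rule is analyzed in [1]. What is the largest $\delta$ over all rules?
- (Arbitrary number of groups) Theorem 1 of [1] states that this rule has $\delta=1-2/G$ for even $G$ and $\delta=1-1/G$ for odd $G$. We show that the statement fails for most $G$. Can another rule provide these guarantees?

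### 1.1 Main contributions

1. We compute the robustness of HeteroSAg. It is $1/2$ for every even $G$. For $G=75$, the value used in the Byzantine experiments of [1], it is $2/3$.
2. We prove that no rule exceeds $1-2/G$ for even $G\ge4$. For odd $G$, a rule exceeds it if and only if it comes from a perfect 1-factorization of $K_{G+1}$.
3. We construct LinkSAg. It reveals at most three segments of any partial average for every $G$, and at most two for every large $G$. This determines the optimum for all large even $G$.
4. We show that for every even $n$, the graph $K_n$ has a 1-factorization in which any four factors have a connected union. For large $n$, three suffice. The same statement with two is Kotzig's conjecture.

### 1.2 Related works

Leakage from overlapping secure sums has been studied across training rounds [10] and in group testing for malicious users [11]. We know of no work that optimizes the metric of [1].

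A 1-factorization of $K_n$ is a partition of its edges into perfect matchings, called factors. It is *perfect* if any two factors form a Hamilton cycle. Kotzig [3] conjectured that one exists for every even $n\ge4$. This is known when $n-1$ is prime [3], when $n/2$ is prime [4], and for finitely many other orders. The smallest open order reported in [5] is $64$. Earlier relaxations count the Hamiltonian pairs [6], or ask for one factor that is Hamiltonian with all the others [7].

Behague [8] asked, for the hypercube $Q_d$, for the least $r$ such that any $r$ factors of some 1-factorization have a connected union. Hollom and Randall Shaw [9] proved $r=O(\log d)$. Our problem leads to the same parameter for $K_n$.

The closest work is that of Cheng and Sgueglia [5], who construct a 1-factorization of $K_n$ with $n-o(n)$ pairwise Hamiltonian factors. This gives $r=o(n)$, the best bound for general $n$ of which we are aware. We obtain $r\le3$ for large $n$.

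We use two ideas from [5]: attaching extra vertices to the reflections of $\mathbb Z_p$, and summing vertex labels modulo $p$ to prove connectivity. The layout on two copies of $\mathbb Z_p$, with reflections inside the copies and translations between them, goes back to the classical factorization of $K_{2p}$ [4]. The new ingredients are a recursive completion that controls *all* the factors, and the analysis of triples that contain no Hamiltonian pair.

## 2 Background

We summarize the part of HeteroSAg that we need. Groups and segments are both indexed by $\{0,\dots,G-1\}$, and groups with a smaller index use coarser quantizers.

**Step 1 (Segment selection):** Row $l$ of a $G\times G$ *segment selection (SS) matrix* partitions the groups into blocks of size one or two. A pair $g<g'$ is recorded by writing $g$ in both columns, and a single group by $*$. Algorithm 1 of [1] pairs distinct groups $g,g'$ in row $l$ exactly when
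$$g+g'\equiv l+1 \pmod G. \tag{1}$$

**Step 2 (Encoding):** The users of a block quantize segment $l$ with the coarsest quantizer in that block and run SecAg among themselves.

**Step 3 (Decoding):** The server obtains the sum of segment $l$ over each block. It adds these sums, or takes a median of the block averages.

## 3 Problem Formulation

### 3.1 System model

We keep Steps 2 and 3 and allow any SS matrix in Step 1. The server is honest but curious, and there are no dropouts. We view each row as a matching on the set of groups.

A matrix is *balanced* if every two groups are paired in exactly one row. Each group is then alone in exactly one row. The matrix (1) is balanced.

A vertex set $S$ is *closed* under a matching if no edge of the matching *crosses* it, that is, has exactly one end in $S$. The set is *nontrivial* if it and its complement are nonempty. The block sums determine segment $l$ of the sum over a set of users exactly when that set is a union of blocks. It therefore suffices to consider sets of groups that are closed under row $l$.

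### 3.2 Challenges

**Example 1.** Let $G=6$ and $S=\{0,2,4\}$. Under (1), the set $S$ is the union of the blocks $\{0,2\},\{4\}$ in row 1, of $\{0,4\},\{2\}$ in row 3, and of $\{2,4\},\{0\}$ in row 5. The server decodes three of the six segments of the average over $S$, whereas Theorem 1 of [1] allows only two.

Here $S$ is a subgroup of $\mathbb Z_6$. Every abelian group of composite order has a nontrivial proper subgroup, so changing the group in (1) does not remove the obstruction. One could instead start from a nearby prime and add vertices, as in [5]. However, this also adds rows, and every small set of the added rows must connect all the groups as well.

### 3.3 Performance metric

**Definition 1** (Inference robustness [1]). *For an SS matrix $\mathbf B$, let $c(\mathbf B)$ be the largest number of rows under which a single nontrivial set of groups is closed. Then*
$$\delta(\mathbf B)=1-\frac{c(\mathbf B)}{G}.$$

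We write $\delta^*(G)$ for the maximum over all SS matrices, balanced or not. Note that $c(\mathbf B)<r$ if and only if any $r$ rows form a connected graph on the groups.

## 4 The proposed LinkSAg

We first describe the construction and then state its guarantees.

### 4.1 Rooted designs

**Definition 2.** *A rooted design of even order $n$ consists of:*

1. *a 1-factorization $\mathcal F$ of $K_n$;*
2. *a root edge $\alpha\beta$, lying in a factor $\Gamma$, such that the involution $\tau$ that fixes $\alpha,\beta$ and swaps the ends of every other edge of $\Gamma$ maps factors to factors;*
3. *a matching $M$ that avoids $\alpha,\beta$, has no edge in $\Gamma$, and has at most one edge in each other factor.*

*Its $n$ rows are $M$ and the matchings $F\setminus M$ for $F\in\mathcal F$. The design is $r$-connecting if any $r$ rows form a connected spanning graph.*

For even $G$, LinkSAg uses the rows of a design of order $G$. For odd $G$, it uses the factors of a design of order $G+1$, with one vertex deleted. Both matrices are balanced.

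The *basic design* of order $s+1$, for an odd prime $s$, is Kotzig's perfect 1-factorization on $\mathbb Z_s\cup\{\infty\}$ [3]. Its factor $a$ joins $\infty$ to $a$, and $a+d$ to $a-d$ for $d\ne0$. We take $\alpha=\infty$, $\beta=0$ and $M=\emptyset$, so that $\tau$ is negation. Any three rows include two factors, so this design is 3-connecting. The design of order 2 is 3-connecting vacuously.

### 4.2 The extension step

Take a rooted design on $X\cup\{\alpha,\beta\}$, with $|X|=k$. The extension replaces $\alpha$ and $\beta$ by $2p$ new vertices
$$W=\{u_z,v_z: z\in\mathbb Z_p\},$$
where $p\ge k+3$ is prime.

Choose a set $D=-D\subseteq\mathbb Z_p\setminus\{0\}$ of size $k$, and put $D_0=D\cup\{0\}$. The involution $\tau$ fixes no factor other than $\Gamma$, since it moves the edge at $\alpha$ of every such factor. We may therefore *label* these factors as $F_e$, $e\in D$, so that $\tau F_e=F_{-e}$. Define $x_e,y_e\in X$ by
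$$\alpha x_e\in F_e,\qquad \beta y_{-e}\in F_e .$$
Both $(x_e)$ and $(y_e)$ enumerate $X$. The edges of $\Gamma$ inside $X$ are the pairs $x_dx_{-d}$, and they are also the pairs $y_dy_{-d}$.

**Algorithm 1** (Extension). Form the following matchings on $W\cup X$.

- $A_a$, for $a\in\mathbb Z_p$, consists of:
  - $u_{-a}v_a$, and $u_{-a+d}\,u_{-a-d}$ for $d\ne0$;
  - $v_{a+d}\,v_{a-d}$ for $d\notin D_0$;
  - for $d\in D$, the edge $v_{a+d}\,x_d$ if $a\ne0$, or the edges $v_dv_{-d}$ and $x_dx_{-d}$ if $a=0$.
- $B_b$, for $b\in\mathbb Z_p\setminus\{0\}$, consists of:
  - $u_{b+d}\,v_{b-d}$ for $d\notin D$;
  - $u_{b+d}\,y_d$ and $v_{b+d}\,v_{b-d}$ for $d\in D$.
- $C_e$, for $e\in D$, consists of:
  - $u_{z-e}\,v_{z+e}$ for $z\neq0$;
  - $u_{-e}\,y_{-e}$, $\;v_e\,x_e$, and the edges of $F_e$ inside $X$.

The new root edge is $u_0v_0\in A_0$. The role of $M$ is taken by $C_0=M\cup\{u_zv_z:z\neq0\}$.

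Appendix C verifies that the output is a rooted design of order $2p+k$.

**Example 2.** Take $p=3$ and $k=0$, and order the groups as $u_0,u_1,u_2,v_0,v_1,v_2$. The rows are
$$\mathbf B=\begin{pmatrix}0&1&1&0&4&4\\0&0&2&3&2&3\\0&1&0&3&3&1\\0&*&2&2&*&0\\0&1&*&1&0&*\\ *&1&2&*&1&2\end{pmatrix}.$$
Any three rows connect the six groups, in contrast with Example 1.

### 4.3 Theoretical guarantees of LinkSAg

All proofs are in the appendices. We begin with the baseline and the converse.

**Theorem 1** (Robustness of HeteroSAg). *For $G\ge2$, the matrix (1) has $\delta=1-1/p$, where $p$ is the least prime factor of $G$.*

**Theorem 2** (Converse). *For even $G\ge4$, $\delta^*(G)\le1-2/G$. For odd $G\ge3$, $\delta^*(G)\le1-1/G$, with equality if and only if $K_{G+1}$ has a perfect 1-factorization.*

The analysis of Algorithm 1 uses two conditions on $D$.

**Condition 1.** *For every $e\in D$, at least two elements $d\in D_0$ satisfy $d+2e\notin D_0$.*

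**Condition 2.** *If $d+d'=2d''$ with $d,d',d''\in D_0$, then $d'=\pm d$. Moreover, $3d\ne2d'$ for all $d,d'\in D$.*

**Proposition 1** (Four rows). *Under Condition 1, every extension of a 4-connecting design is 4-connecting.*

**Proposition 2** (Three rows). *Assume Conditions 1 and 2, and let the input design be 3-connecting. If $k\le4$, every labeling gives a 3-connecting extension. If $k=2m\ge20$ and $p\equiv1\pmod4$, a uniformly random labeling does so with probability at least*
$$1-\frac{m(m+1)}{2(m-2)(m-3)}>0 .$$

**Theorem 3** (Connected factorizations). *There is a 4-connecting rooted design of every even order $n$, and a 3-connecting one of every sufficiently large even order. In particular, for large even $n$, the graph $K_n$ has a 1-factorization in which the union of any three factors is connected.*

**Theorem 4** (Inference robustness). *For every $G\ge3$, LinkSAg gives a balanced matrix with $\delta\ge1-3/G$. For every sufficiently large $G$, it gives one with $\delta\ge1-2/G$. Consequently, for all sufficiently large $G$,*
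$$\delta^*(G)=\begin{cases}1-1/G&\text{if $G$ is odd and $K_{G+1}$ has a perfect 1-factorization},\\[2pt] 1-2/G&\text{otherwise.}\end{cases}$$

**Remark 1** (Costs). In any balanced matrix, a group meets each other group once and is alone once. Each user therefore uses the same quantizers and block sizes as in HeteroSAg, in a different order. Its upload and the quantization error bound of [1] are unchanged. Every row has at least $G/2$ blocks, so $\lceil G/4\rceil-1$ Byzantine users still affect only a minority of them.

**Remark 2** (Scope). The 4-connecting construction is explicit and deterministic. The threshold for "sufficiently large" comes from an asymptotic theorem on primes, and we do not give a value for it. We do not prove Kotzig's conjecture, so for general odd $G$ the optimum is known only to within one segment. As in [1], $\delta$ counts exactly decodable segments and does not bound statistical inference from the others.

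## 5 Numerical Examples

The deterministic part of Proposition 2 covers many small orders. Every even $n$ with $4\le n\le50$ is either the order of a basic design or appears in the following list:

- $n=10,22,26,34,46$, with $p=n/2$ and $D=\emptyset$;
- $n=16,28,36,40$, with $p=n/2-1$ and $D=\{\pm1\}$;
- $n=50$, with $p=23$ and $D=\{\pm1,\pm4\}$.

Hence $\delta^*(G)=1-2/G$ also holds for every even $G$ from 4 to 50. The choice $p=37$, $D=\{\pm1\}$ gives $n=76$. Table 1 compares the schemes. Its entries follow from the results above, and no training experiments are involved.

**Table 1.** Largest number of decodable segments of a partial average.

| $G$ | Stated in [1] | HeteroSAg | LinkSAg | Lower bound |
|---|---|---|---|---|
| 6 | 2 | 3 | 2 | 2 |
| 16 | 2 | 8 | 2 | 2 |
| 50 | 2 | 25 | 2 | 2 |
| 75 | 1 | 25 | $\le2$ | 1 |
| large even $G$ | 2 | $G/2$ | 2 | 2 |

## 6 Conclusion

The inference robustness of an SS matrix is governed by how many of its rows are needed to guarantee a connected union. The cyclic matrix of HeteroSAg can expose half of a partial average. At the same communication cost, LinkSAg exposes at most three segments, and at most two when $G$ is large. This is optimal for large even $G$. For large odd $G$, the only remaining question is Kotzig's conjecture.

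---

# Appendices

## A Proof of Theorem 1

By (1), a set $S\subseteq\mathbb Z_G$ is closed under row $l$ exactly when $S=l+1-S$. If this holds for $l$ and $l'$, then $S+(l-l')=S$. All such rows therefore lie in one coset of the translation stabilizer of $S$. For nontrivial $S$, this is a proper subgroup, so it has at most $G/p$ elements. Conversely, the subgroup $S=p\mathbb Z_G$ is closed under each of the $G/p$ rows with $l+1\in S$. ∎

## B Proof of Theorem 2

Since $G\ge3$, any block is a nontrivial closed set, so $c(\mathbf B)\ge1$. Suppose that $c(\mathbf B)=1$. Any two rows then form a connected graph. Hence they have at least $G-1$ edges in total. They share no edge, because a shared edge would be a component.

If $G$ is even, at most one row is not a perfect matching, and that row has $G/2-1$ edges. The rows then have at least $G^2/2-1>\binom G2$ distinct edges, which is impossible.

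If $G$ is odd, each row has exactly $(G-1)/2$ edges. The rows thus partition the edges of $K_G$, and each vertex is missed by exactly one row. Add a new vertex, and in each row join it to the missed vertex. This gives a 1-factorization of $K_{G+1}$ in which any two factors have a connected union, so it is perfect. Conversely, deleting a vertex from a perfect 1-factorization of $K_{G+1}$ leaves $G$ rows, any two of which form a Hamilton path. ∎

## C Proof of Proposition 1

### C.1 Main properties of the extension

Each of $A_a$, $B_b$ and $C_e$ $(e\in D)$ covers every vertex once. There are $2p+k-1$ of them, and they cover every edge:

| Edge | Factor |
|---|---|
| $u_{-a+d}u_{-a-d}$ | $A_a$ |
| $v_{a+d}v_{a-d}$ | $B_a$ if $d\in D$ and $a\ne0$; otherwise $A_a$ |
| $u_{b+d}v_{b-d}$, $b\ne0$ | $C_{-d}$ if $d\in D$; otherwise $B_b$ |
| $u_{-a}v_a$ | $A_a$ |
| $v_{a+d}x_d$ | $C_d$ if $a=0$; otherwise $A_a$ |
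| $u_{b+d}y_d$ | $C_{-d}$ if $b=0$; otherwise $B_b$ |
| inside $X$ | $A_0$ if in $\Gamma$; $C_e$ if in $F_e$ |

They therefore form a 1-factorization. The involution defined by the new root negates every index. It maps $A_a,B_b,C_e$ to $A_{-a},B_{-b},C_{-e}$. The matching $C_0$ avoids $u_0,v_0$. It has one edge in each $B_b$, at most one in each $C_e$ with $e\in D$, and none in any $A_a$. The output is thus a rooted design.

Its rows are of three types:

- type A: $A_a$;
- type B: $B_b^-=B_b\setminus\{u_bv_b\}$;
- type C: $C_e^-=C_e\setminus M$ for $e\in D$, and $C_0^-=C_0$.

For a vertex set $S$, write
$$U=\{z:u_z\in S\},\qquad V=\{z:v_z\in S\},\qquad T=S\cap X.$$
Call $S$ a *section* if it contains exactly one of $u_z,v_z$ for every $z$. A set or function on $\mathbb Z_p$ is *symmetric about* $c$ if it is invariant under $z\mapsto2c-z$. A function that is symmetric about two distinct points is invariant under a nonzero translation, and so is constant.

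**Property 1.** *The graphs $A_a\cup A_{a'}$, for $a\ne a'$, and $A_0\cup B_b^-$ are connected.*

*Proof.* Let $S$ be closed under $A_a$ and $A_{a'}$. Then $U$ is symmetric about $-a$ and $-a'$, so it is trivial. Give $v_z$ weight $z-a$, give $x_d$ weight $-d$, and give each $u_z$ weight $0$. Every edge of $A_a$ has total weight zero, so
$$\sum_{z\in V}z-a|V|-\sum_{x_d\in T}d\equiv0\pmod p.$$
Subtracting the same identity for $a'$ gives $p\mid |V|$, so $V$ is trivial. The edge $u_{-a}v_a$ puts all of $W$ on one side. One of $a,a'$ is nonzero, and its factor joins every vertex of $X$ to $W$. Hence $S$ is trivial.

For the second graph, give $u_z$ and $v_z$ weight $z-b$, and give $y_d$ weight $-d$. Every set closed under $B_b^-$ satisfies
$$\sum_{z\in U}z+\sum_{z\in V}z-b\,|S\cap W|-\sum_{y_d\in T}d\equiv0\pmod p.\tag{2}$$
A set closed under $A_0$ satisfies (2) with $b=0$. Thus $p$ divides $|S\cap W|$. This number is also even, since $A_0$ matches $W$ to itself. So $W$ lies on one side, and $B_b^-$ joins every vertex of $X$ to $W$. ∎

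**Property 2.** *If a nontrivial set $S$ is closed under $B_b^-$ and $B_{b'}^-$, with $b\ne b'$, then $S$ is a section and $U$ is symmetric about $(b+b')/2$.*

*Proof.* Every component of the union meets $W$, and by (2) it does so in a multiple of $p$ vertices. So there are exactly two components, and $S$ is one of them. The map
$$u_z\mapsto u_{b+b'-z},\qquad v_z\mapsto v_{b+b'-z},\qquad y_d\mapsto y_{-d}$$
exchanges the two rows and fixes a vertex. It therefore preserves both components. This proves the symmetry of $U$.

It also puts $y_d$ and $y_{-d}$ on the same side. Hence $u_{b+d}$ and $u_{b-d}$ are on the same side for $d\in D$. Together with the edges of $B_b^-$ inside $W$, this shows that $|S\cap\{u_z,v_z\}|$ is symmetric about $b$. It is likewise symmetric about $b'$, so it is constant. Its sum is $p$, so it equals 1. ∎

**Property 3.** *If a section $S$ is closed under $B_b^-$, then $U$ is nontrivial. Under Condition 1, $S$ is closed under no row of type A or C.*

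*Proof.* Let $g$ be the indicator of $U$, and put $\kappa(w)=g(b+w)+g(b-w)\bmod2$. The edges of $B_b^-$ inside $W$ show that $\kappa(w)=0$ exactly when $w\in D_0$. Since $D_0\ne\mathbb Z_p$, the function $g$ is not constant.

Exactly one edge of the perfect matching $B_b$ crosses $S$, namely $u_bv_b$. This edge lies in $C_0$, which excludes that row. It also follows that $|S|$ is odd, which excludes every $A_a$.

If $S$ is closed under $C_e^-$ with $e\in D$, then $g(z-e)+g(z+e)=1$ for $z\ne0$. Adding the cases $z=b+w$ and $z=b-w$ gives $\kappa(w-e)=\kappa(w+e)$ for $w\ne\pm b$. Membership in $D_0$ thus changes at most twice around the cycle of step $2e$. This contradicts Condition 1. ∎

**Property 4.** *Let $S$ be closed under $C_e^-$ and $C_{e'}^-$, for distinct $e,e'\in D_0$, and suppose that $\emptyset\ne S\cap W\ne W$. Then $U$ is nontrivial and symmetric about $-(e+e')/2$, and*
$$z\in U\iff -z\notin V.\tag{3}$$
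*Moreover, $S$ is closed under no row of type A and no third row of type C.*

*Proof.* Inside $W$, the two rows form a $2p$-cycle with the edges $u_{-e}v_e$ and $u_{-e'}v_{e'}$ removed. So $S\cap W$ is one of two paths.

The automorphism $u_z\leftrightarrow v_{-z}$ swaps the ends of a removed edge. It therefore swaps the paths, which proves (3). Each path has $p\ge3$ vertices and alternates between $u$'s and $v$'s, so $U$ is nontrivial.

The automorphism $u_z\mapsto u_{-e-e'-z}$, $v_z\mapsto v_{e+e'-z}$ fixes a vertex, so it preserves each path. This gives the symmetry of $U$.

A third row of type C would give $U$ a second center of symmetry. Finally, the edge $u_{-a}v_a$ of $A_a$ crosses $S$ by (3). ∎

### C.2 Proof of Proposition 1

We prove the following lemma. Its case $r=4$ is the proposition.

**Lemma 1.** *Assume Condition 1, and let the input design be $r$-connecting, with $r\in\{3,4\}$. Suppose that a nontrivial set $S$ is closed under $r$ rows of the extension. Then $\emptyset\ne S\cap W\ne W$, $r=3$, and the types of the rows are (B, C, C) or (A, B, C).*

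*Proof.* Suppose that $W$ lies on one side. After complementing, $S\subseteq X$. The rows $A_a$ with $a\ne0$ and the rows of type B join every vertex of $X$ to $W$. So each of the given rows is $A_0$ or has type C.

Then $S$ is closed under the corresponding $r$ rows of the input: $\Gamma$ for $A_0$, $M$ for $C_0$, and $F_e\setminus M$ for $C_e^-$. In the last case we use that $x_e,y_{-e}\notin S$, since $C_e^-$ joins them to $W$. This contradicts the assumption on the input.

By Property 1, at most one row has type A. Suppose that two have type B. By Properties 2 and 3, any further row also has type B. Property 2 then gives the nontrivial set $U$ two centers of symmetry, a contradiction. So at most one row has type B.

By Property 4, at most two rows have type C, and two such rows exclude type A. Only the stated possibilities remain. ∎

## D Proof of Proposition 2

Throughout, Conditions 1 and 2 hold, the input is 3-connecting, and $k=2m$. Let $S$ be a nontrivial set closed under three rows. We examine the two cases of Lemma 1.

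### D.1 Types (B, C, C)

Let the rows be $B_b^-,C_e^-,C_{e'}^-$, and put $c=-(e+e')/2$. By Property 4,
$$b+c\in U\iff c-b\in U\iff b-c\notin V.$$
The edge $u_{b+c}v_{b-c}$ therefore crosses $S$. It is not in $B_b^-$, so $c\in D_0$. Condition 2 gives $e'=-e$, and hence $c=0$. Now $U=-U$, and (3) says that $S$ is a section. This contradicts Property 3.

### D.2 Types (A, B, C)

We first record a fact about the input design. For a factor $F\ne\Gamma$, each component of $F\cup\Gamma$ is $\tau$-invariant, so it is also closed under $\tau F$. The three factors $F,\tau F,\Gamma$ have a connected union. Hence $F\cup\Gamma$ is a Hamilton cycle.

Deleting $\alpha,\beta$ from it leaves a Hamilton path of $X$ that starts and ends with edges of $\Gamma$. Direct the path away from the neighbor of $\alpha$, and let $T_{F,j}$ be the set of its first $2j+1$ vertices. This set does not depend on the labeling. If $F=F_e$, the path runs from $x_e$ to $y_{-e}$.

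**Lemma 2.** *Let a nontrivial set $S$ be closed under $A_a,B_b^-,C_e^-$. Then $e\ne0$. After complementing so that $x_e\in S$, we have $T=T_{F_e,j}$ for some $1\le j\le m-2$. Write the last vertex of this set as $y_d=x_{d'}$. Then:*

1. *$a=d$ and $b=e-d$, and both $S\cap W$ and $d'$ are determined by $p,D,e,d,j$;*
2. *if $p\equiv1\pmod4$, then $y_{d'}\notin T$.*

*Proof.* Since $A_a$ is a perfect matching, $|S|$ is even, so no factor has exactly one crossing edge. Hence $S$ is closed under all of $B_b$ and $C_e$. By Property 1, $a\neq0$.

**Step 1 (Shifted coordinates).** Put $t=a-e$, $\bar u_z=u_{z-e}$ and $\bar v_z=v_{z+e}$. Let $\chi$ be the indicator of $S$, and set $g(z)=\chi(\bar u_z)$ and $h(z)=\chi(\bar v_z)$. Closure gives the following relations, where $f$ ranges over $D$.

- (C) $g(z)=h(z)$ for $z\ne0$. If $e\ne0$, then $g(0)=\chi(y_{-e})$ and $h(0)=\chi(x_e)$.
- (A1) $g$ is symmetric about $-t$, and $g(-t)=h(t)$.
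- (A2) $h(t+w)=h(t-w)$ for $w\notin D$, and $h(t+f)=\chi(x_f)$.
- (B1) $g(z)=h(2b-z)$ for $z\notin b+e+D$.
- (B2) $h(b-e+f)=h(b-e-f)$, and $g(b+e+f)=\chi(y_f)$.

Call $z$ a *defect* if $g(z)\ne h(2b-z)$. By (B1), all defects lie in $b+e+D$. We claim that there is at most one defect, that it is $0$ or $2b$, and that it can be $2b$ only if $e\neq0$.

If $e=0$, then (B2) and (C) show that no nonzero point of $b+D$ is a defect.

Now let $e\ne0$. If both $z$ and $2b-z$ lie in $b+e+D$, then two elements of $D$ sum to $-2e$. By Condition 2 both equal $-e$, so $z=b$. The point $b$ is not a defect, by (C). Hence $z$ and $2b-z$ are never both defects. For $z\notin\{0,2b\}$, however, (C) shows that $z$ is a defect if and only if $2b-z$ is. This proves the claim.

By (B2), the edge $y_fy_{-f}$ of $\Gamma$ crosses $S$ if and only if one of the points $b+e\pm f$ is the defect.

Suppose that there is no defect. Then $g(0)=h(2b)=g(2b)=h(0)$, so $g=h$. No edge of $\Gamma$ inside $X$ crosses, so $h$ is symmetric about $t$ by (A2). Thus $g$ is symmetric about $t$, $-t$ and $b$. Since $b\ne0$, these points are not all equal, and $g$ is constant. This contradicts Lemma 1.

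So there is exactly one defect. It follows that $g(0)\ne h(0)$, and that exactly one edge of $\Gamma$ inside $X$ crosses $S$. By (A1), $t\ne0$.

**Step 2 (The shape of $S\cap W$).** Dividing every index and label by $2t$ preserves the construction, Condition 2 and the assertions of the lemma. We may therefore assume that $t=1/2$. List all the vertices of $W$ in the order
$$\bar v_0,\bar v_1,\bar u_1,\bar u_{-2},\bar v_{-2},\bar v_3,\bar u_3,\ \dots,\ \bar v_{-3},\bar u_{-3},\bar u_2,\bar v_2,\bar v_{-1},\bar u_{-1},\bar u_0.\tag{4}$$
From each end, the absolute value of the index increases up to $(p-1)/2$. The two middle vertices are $\bar u_{-1/2}$ and $\bar v_{1/2}$. Every other consecutive pair has one of the forms
$$\bar u_z\bar v_z\ \ (z\ne0),\qquad \bar u_z\bar u_{-1-z},\qquad \bar v_z\bar v_{1-z},$$
and all pairs of distinct vertices of these forms occur.

By (C), (A1) and (A2), $\chi$ changes exactly once along (4). It does so at the pair $\bar v_{t\pm f}$ for which $x_fx_{-f}$ crosses. Write this pair as $\bar v_{-L},\bar v_{L+1}$, with $0\le L\le(p-3)/2$.

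Complement $S$, if needed, so that it omits the two middle vertices. Let $\bar U$ and $\bar V$ be the supports of $g$ and $h$. There are two possibilities:
$$L\text{ even:}\quad \bar V=\{0,-2,\dots,-L\}\cup\{1,3,\dots,L-1\},\qquad \bar U=\bar V\setminus\{0\};\tag{5}$$
$$L\text{ odd:}\quad \bar V=\{-1,-3,\dots,-L\}\cup\{2,4,\dots,L-1\},\qquad \bar U=\bar V\cup\{0\}.\tag{6}$$

**Step 3 (The defect is not $0$).** Suppose that it is. Then $h(0)=g(2b)=h(2b)$, so $\bar V$ is symmetric about $b$.

Since $L\le(p-3)/2$, the nonempty progressions displayed in (5) or (6) are the maximal progressions of difference 2 in $\bar V$ modulo $p$. The two displayed lengths differ, so the reflection about $b$ preserves each progression. If both are nonempty, their centers are $\mp L/2$ in (5) and $\mp(L+1)/2$ in (6). These are distinct, so they cannot both equal $b$.

Hence $L\le1$ and $\bar V=\{b\}$. Since $b\ne0$, we have $L=1$ and $b=-1$.

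If $e\ne0$, then (B2) with $f=e$ gives $h(b)=h(b-2e)$, a contradiction. If $e=0$, the defect $0\in b+D$ gives $1\in D$, and the crossing pair $\bar v_{-1},\bar v_2$ gives $3/2\in D$. This contradicts the second part of Condition 2.

**Step 4 (The defect is $2b$).** Now $e\ne0$ and $2b\in b+e+D$, so $b=e-d$ for some $d\in D$. The crossing edge of $\Gamma$ is $y_dy_{-d}$. By (B2),
$$h(0)=h(-2d).\tag{7}$$

Since $0$ is not a defect, $g(0)=g(2b)$, and $g$ is symmetric about $b$. If $g$ were constant, then $h$ would differ from that constant only at $0$, contrary to (7). So (A1) forces $b=-t$, that is, $a=d$.

By (B2) with $f=-e$, we have $\chi(y_{-e})=g(b)=g(-t)=0$. Relation (C) now gives $g(0)=0$, $h(0)=1$ and $x_e\in S$. We are therefore in case (5). Also $\chi(y_{-d})=g(2b)=0$, so $y_d\in S$.

Exactly one edge of the Hamilton path of $X$ from $x_e$ to $y_{-e}$ crosses $S$, and it belongs to $\Gamma$. Hence $T=T_{F_e,j}$ for some $0\le j\le m-1$, with last vertex $y_d=x_{d'}$. If $j=m-1$, this vertex is $y_e$, which gives $b=0$. So $j\le m-2$.

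The set $T$ contains $j$ whole edges of $\Gamma$ and one further vertex. By (A2), $S\cap W$ is the initial segment of (4) that ends inside the $(j+1)$-st pair of the form $\bar v_{t\pm f}$, $f\in D$. Its last vertex is $\bar v_{t+d'}$. Since $t=d-e$, this proves assertion 1. It also gives $d'=-L-1/2$.

By (5), every element of $\bar U$ has an odd representative in $\{1,\dots,p-1\}$. Since $x_e\in S$, the nonzero point $t+e=d$ lies in $\bar U$. So does $-2d$, by (7). If $d\in\{-2,-4,\dots,-L\}$, then $-2d$ has an even representative, which is impossible. Hence
$$d\in\{1,3,\dots,L-1\}.$$
In particular, $t+e=d\ne-L=t+d'$. So $d'\ne e$, which means $j\ge1$.

Finally, (B2) gives $\chi(y_{d'})=g(b+e+d')=g(d-L-3/2)$. The representative of this point in $\{1,\dots,p-1\}$ is
$$d-L+\frac{p-3}{2}.$$
Here $d$ is odd and $L$ is even. If $p\equiv1\pmod4$, the representative is even, so $y_{d'}\notin T$. ∎

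If $k\le4$, no $j$ satisfies $1\le j\le m-2$. This proves the first part of Proposition 2.

### D.3 The random labeling

Let $m\ge10$ and $p\equiv1\pmod 4$. The factors other than $\Gamma$ form $m$ orbits under $\tau$. A uniform labeling assigns the $m$ pairs $\pm f\subseteq D$ to these orbits by a uniform bijection, with independent uniform signs.

For $w\in X$, let $\phi(w)$ be the factor containing $\alpha w$, and let $\psi(w)$ be the factor containing $\beta\,\tau(w)$. These bijections commute with $\tau$ and do not depend on the labeling. Under any labeling,
$$\phi(x_f)=\psi(y_f)=F_f.$$

On the path of a factor $F$, the first edge is the $\phi$-preimage of the orbit of $F$, and the last edge is its $\psi$-preimage. These edges are disjoint. Taking $F=\phi(w)$ shows that $\phi(w)$ and $\psi(w)$ always lie in different orbits.

Let $\mathcal E(F,j)$ be the event that a set $S$ as in Lemma 2 exists with $F_e=F$ and $T=T_{F,j}$. Fix $F$ and $1\le j\le m-2$. Let $w$ be the last vertex of $T=T_{F,j}$, and put $F'=\psi(w)$ and $F''=\phi(w)$. The vertex $w$ lies on neither the first nor the last edge of the path. So $F,F',F''$ lie in three different orbits.

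By assertion 2 of Lemma 2, the event is impossible if $F''\in\psi(T)$. Otherwise, $\psi(T\setminus\{w\})$ is a union of $j$ of the remaining $m-3$ orbits. In particular, $j\le m-3$.

Condition on the labels $e$ of $F$ and $d$ of $F'$. By assertion 1, the event prescribes the label $d'$ of $F''$. It also prescribes the set of labels of $\psi(T)$, which is
$$\{f\in D:u_{b+f}\in S\}.$$
The first requirement holds with probability at most $1/(2(m-2))$. Given the first, the second holds with probability at most $\binom{m-3}{j}^{-1}$.

The involution of the extension shows that $\mathcal E(F,j)=\mathcal E(\tau F,j)$. A union bound therefore needs only one factor $F$ from each orbit. The extension fails to be 3-connecting with probability at most
$$\frac{m}{2(m-2)}\sum_{j=1}^{m-3}\binom{m-3}{j}^{-1}\le\frac{m}{2(m-2)}\Big(1+\frac4{m-3}\Big)=\frac{m(m+1)}{2(m-2)(m-3)}.$$
In the sum, the term $j=m-3$ equals 1, the terms $j=1$ and $j=m-4$ each equal $1/(m-3)$, and every other term is at most $\binom{m-3}{2}^{-1}$. The final bound is less than 1 for $m\ge10$. ∎

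## E Proof of Theorem 3

### E.1 Four rows

We use induction on $n$. The orders $2,4,8,20$ are covered by Section 4.1. For every other even $n$, there is an odd prime $p$ with
$$2p\le n\le3p-3.$$
For $n\le90$, one of $p=3,5,7,11,13,19,23,31$ works. For larger $n$, we use Nagura's theorem [12] that there is a prime in $(x,6x/5)$ for every $x\ge25$, with $x=(n+3)/3$.

Put $k=2m=n-2p\le p-3$ and $D=\{\pm1,\dots,\pm m\}$. For $e\in D$, the number of $d\in D_0$ with $d+2e\notin D_0$ is
$$\min\{2|e|,\ p-2|e|,\ k+1,\ p-k-1\}\ge2 .$$
So Condition 1 holds. By induction there is a 4-connecting design of order $k+2$, and Proposition 1 extends it to order $n$.

### E.2 Three rows

**Lemma 3.** *If $p$ is a sufficiently large prime and $k$ is even with $4\le k\le p^{9/10}$, then some $D$ of size $k$ satisfies Conditions 1 and 2.*

*Proof.* Behrend [13] showed that any $Z$ consecutive integers contain a subset of size $Z^{1-o(1)}$ with no nonconstant three-term progression. Choose a progression-free set $E$ of $k/2$ integers in $(p/7,p/5)$, and let $D=E\cup(-E)$.

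Both $|d+d'-2d''|$ and $|3d-2d'|$ are less than $p$, so Condition 2 can be checked over the integers. The ratio of two elements of $E$ is less than $7/5$. This excludes $3d=2d'$. It also excludes $d+d'=2d''$ when exactly one of $d,d'$ is zero. If $d,d'$ have opposite signs, then $|d''|<p/7$, so $d''=0$ and $d'=-d$. If they have the same sign, the choice of $E$ gives $d=d'$.

By Condition 2, $d+2e\notin D_0$ whenever $d,e\in D$ and $d\ne-e$. Since $k\ge4$, Condition 1 follows. ∎

**Lemma 4.** *Every sufficiently large even $n$ can be written as $n=2p+2q+s-3$, where $p,q,s$ are primes, $p\equiv q\equiv1\pmod4$, $q=\Theta(n^{4/5})$, and $23\le s=O(n^{2/3})$.*

*Proof.* We use the following case of [14, Theorem 1.7]. Let $H=n^{2/3}$. Let $\theta_1,\theta_2,\theta_3$ be integer affine forms on $\mathbb Z^2$ whose linear parts are bounded and pairwise independent, and whose constant terms are $O(n)$. If the forms are positive on $K=(n,n+H)^2$, then
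$$\sum_{\mathbf z\in K\cap\mathbb Z^2}\ \prod_{i=1}^3\Lambda(\theta_i(\mathbf z))=H^2\prod_{\ell\text{ prime}}\beta_\ell+o(H^2).\tag{8}$$
Here $\Lambda$ is the von Mangoldt function. The factor $\beta_\ell$ is $(\ell/(\ell-1))^3$ times the proportion of points of $(\mathbb Z/\ell\mathbb Z)^2$ at which no form vanishes.

Let $s_0\in\{1,3,5,7\}$ satisfy $s_0\equiv n-1\pmod8$. Apply (8) to the forms
$$s=8(z_1-n)+s_0,\qquad q=4\big(z_2-n+\lfloor n^{4/5}\rfloor\big)+1,\qquad p=\frac{n+3-2q-s}{2}.$$
They are integer forms, positive on $K$, with linear parts $(8,0)$, $(0,4)$ and $(-4,-4)$. They always satisfy $p\equiv q\equiv1\pmod4$.

All three forms are odd, so $\beta_2=8$. For odd $\ell$, the pair $(q,s)$ is uniform modulo $\ell$. At least $(\ell-1)(\ell-2)$ pairs make all three forms nonzero, so $\beta_\ell\ge1-(\ell-1)^{-2}$. The sum in (8) is therefore $\Omega(H^2)$.

Each form takes values in an interval of length $O(H)$, and it takes each value at most $H$ times. Such an interval contains $O(H^{1/2}\log n)$ proper prime powers. Points at which some form is a proper prime power, or at which $s<23$, thus contribute $O(H^{3/2}\log^4n)$. Some other point contributes, and it gives the required primes. ∎

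Take $p,q,s$ from Lemma 4, and start from the basic design of order $s+1$. Extend it using the prime $q$, with $k=s-1=O(q^{5/6})$. The result has order $2q+s-1$. Extend again using $p$, with $k=2q+s-3=O(p^{4/5})$. The result has order $n$.

In both steps $k\ge20$, and Lemma 3 supplies $D$ when $n$ is large. By Proposition 2, both labelings can be chosen to keep the design 3-connecting. Each factor contains its own row, so any three factors also have a connected union. ∎

## F Proof of Theorem 4

Let $r\in\{3,4\}$. For even $G$, the rows of an $r$-connecting design of order $G$ form a balanced matrix with $c(\mathbf B)\le r-1$.

For odd $G$, take an $r$-connecting design of order $G+1$ and delete a vertex $w$. We claim that the union of any $r$ factors stays connected. Let $Q$ be a component after the deletion. For each of the $r$ factors, $|Q|$ is odd if and only if the partner of $w$ in that factor lies in $Q$. So all $r$ partners lie in one component. Every component contains a partner, because the union was connected before the deletion. There is thus only one component, and again $c(\mathbf B)\le r-1$.

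Theorem 3 now gives both lower bounds on $\delta$. Since $G\delta^*(G)$ is an integer, the formula for $\delta^*(G)$ follows from Theorem 2. ∎
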